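# Deciding Algebraic Data Types with DAG Size Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision procedures for algebraic data types (ADTs) usually measure a term by its size or depth as a tree. When equal subterms are shared, memory use is given by another measure, the *DAG size*, which counts distinct subterms. We study quantifier-free formulas with linear constraints on DAG size, over ADTs generated by finitely many constructors. Satisfiability is decidable for every such ADT, even together with depth constraints, by reduction to reachability in vector addition systems. For ADTs with one sort, and with DAG size as the only measure, the problem is NEXPTIME-complete if some constructor has at least two arguments, and NP-complete otherwise. Over binary trees, quantifier-free interpolants need not exist. Finally, the combination of DAG size and tree size is undecidable for a fixed ADT of nested lists.

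## I. Introduction

Hojjat and Rümmer [1] decide ADT formulas by reducing them to uninterpreted functions and linear integer arithmetic (EUF+LIA). To exclude cyclic terms, their reduction needs a measure that decreases from a term to its arguments. They first use depth, and then replace it with size, which they make available in formulas as an operator.

A third measure with this property is the number $\|t\|$ of *distinct* subterms of $t$. It counts the cells that $t$ occupies under hash-consing, or in the congruence graph of an EUF solver. This paper asks what happens if that measure is made available instead. The difficulty is that DAG size is not compositional. The value of $\|f(s,t)\|$ depends on how $s$ and $t$ overlap, arbitrarily far below the positions that a formula mentions.

We obtain four results on quantifier-free formulas:

1. DAG size and depth together are decidable for every ADT (Theorem 1).
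2. For one-sorted ADTs, DAG size alone is NEXPTIME-complete if some constructor has at least two arguments, and NP-complete otherwise (Theorem 2). In the first case there is, unconditionally, no polynomial-time reduction to quantifier-free EUF+LIA.
3. Binary trees with DAG size do not admit quantifier-free interpolation (Theorem 3).
4. DAG size and size together are undecidable for a fixed ADT (Theorem 4). This ADT is even *expanding*, the condition under which unfolding is shown to terminate in [1].

### A. Related Work

*a) ADTs with Measures.* Zhang, Sipma and Manna [2] decide term algebras with size constraints, and place the quantifier-free problem in NP. Procedures based on unfolding [3], [4] handle catamorphisms that satisfy a surjectivity condition. They do not cover our setting: DAG size is not a catamorphism, and the map from a term to its set of subterms is injective.

*b) Subterms and Cardinalities.* Venkataraman [5] proved that existential formulas with the subterm relation are NP-complete, while the full first-order theory is undecidable in general. Our logic defines the subterm relation and adds counting. Quantifier-free cardinality constraints on arbitrary finite sets are also in NP, because polynomially many non-empty Venn regions suffice [6]. We borrow the use of Venn regions, but Theorem 2 shows that the NP bound is lost for sets of subterms.

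*c) Counting Distinct Terms.* The closest work we know is by Barguñó et al. [7], whose tree automata count the distinct subterms that reach a state. They prove decidability when sums of such counts are compared with constants, whereas we allow counts to be compared with each other. They also show that subterm equality tests become undecidable when occurrence counts can be compared, a precursor of Theorem 4. Aiken, Kozen and Wimmers [8] solve negative set constraints by counting how many terms can be built from those already constructed. Our reduction builds terms in a similar order. It uses two standard devices, counter abstraction [9] and loops that may stop early [10]. We know of no earlier decision procedure for general linear constraints on DAG size.

## II. Preliminaries

We work in the setting of [1]. An ADT has finitely many sorts and constructors, and each sort denotes its non-empty set of finite constructor terms. Formulas are quantifier-free, and may use constructors, selectors, testers and equality. A selector applied to the wrong constructor has an unspecified value, which a model may choose.

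The *size* $|t|$ counts the constructor occurrences in $t$. The *depth* of $t$ is the number of edges on a longest branch. We write $\mathrm{Sub}(t_1,\dots,t_n)$ for the set of all subterms of $t_1,\dots,t_n$, including these terms, and define the *DAG size*

$$\|t_1,\dots,t_n\| = |\mathrm{Sub}(t_1,\dots,t_n)|.$$

A formula *with* some of these measures may also contain linear constraints over their values and over integer variables. Numbers are written in binary.

The relation $s\in\mathrm{Sub}(\bar t)$ is expressed by $\|s,\bar t\|=\|\bar t\|$. More generally, consider a set formed by union, intersection and difference from a bounded number of sets $\mathrm{Sub}(\bar t)$. By inclusion–exclusion, its cardinality is a linear combination of boundedly many DAG sizes. We therefore use cardinalities of such sets, and inclusions between them, as abbreviations.

**Example 1.** We use the colour lists of [1], and binary trees:

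```
Colour { red; green; blue; };
CList  { nil; cons(Colour, CList); };
Tree   { leaf; node(Tree, Tree); };
```

The complete tree of depth $n$ has size $2^{n+1}-1$ and DAG size $n+1$. For trees $x,y$, the formula

$$\|x\|\ge 2\ \wedge\ \|y\|\ge 2\ \wedge\ \|x,y\|=\|x\|+\|y\|-1$$

is unsatisfiable, because both trees contain `leaf` and `node(leaf,leaf)`. ∎

## III. A Verification Example

List concatenation, the program verified in [1], is given by two Horn clauses:

$$\mathit{App}(\mathtt{nil},y,y),\qquad \mathit{App}(x,y,z)\rightarrow \mathit{App}(\mathtt{cons}(c,x),\,y,\,\mathtt{cons}(c,z)).$$

Under hash-consing, the result should need at most one new cell for each element of $x$, however long $y$ is. The depth of a colour list is its length, so this property reads

$$\|x,y,z\|\ \le\ \|x,y\|+\mathrm{depth}(x).$$

To verify it, we substitute the inequality for $\mathit{App}(x,y,z)$ and check that both clauses become valid. They do: the second clause adds at most the term $\mathtt{cons}(c,z)$ to $\mathrm{Sub}(z)\setminus\mathrm{Sub}(x,y)$. The next section shows that all checks of this kind are decidable.

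## IV. Checking Satisfiability by Reduction

### A. Systems and Term Graphs

A *system* consists of:

- ADT variables $x_1,\dots,x_k$, which must take pairwise different values;
- for some of them, called *defined*, one equation $x_i\approx f(x_{j_1},\dots,x_{j_n})$;
- a conjunction of linear constraints over integer variables and measures of the $x_i$.

**Lemma 1.** A nondeterministic polynomial-time algorithm maps a formula $\phi$ to systems, using the same measures, such that $\phi$ is satisfiable if and only if one of the systems is.

*Proof.* Name every ADT subterm of $\phi$ by a variable. For each of these variables, guess its head constructor and add an equation with fresh argument variables. Guess which variables are equal and identify them. Write arithmetic atoms as inequalities and guess their truth values.

Reject if a variable has two different equations, or if the equations disagree with a constructor or selector application in $\phi$. Reject if the same selector gives two different results on the same variable. All atoms now have truth values; reject if they falsify $\phi$. Otherwise output the equations and the arithmetic literals.

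A model of $\phi$ determines a successful guess and a solution. Conversely, a solution yields a model of $\phi$ once the selectors are given the guessed values. ∎

A *term graph* is a finite acyclic graph in which every node has a well-sorted *description* $f(v_1,\dots,v_n)$, listing its constructor and its children. It is *reduced* if different nodes have different descriptions. By induction on depth, different nodes of a reduced graph denote different terms.

A *$k$-graph* is a reduced term graph with distinct nodes named $x_1,\dots,x_k$, such that every node is reachable from one of them. The $k$-graphs represent exactly the assignments of distinct terms to the variables. The *owners* of a node are

$$\mathrm{own}(v)=\{i \mid v\text{ is reachable from }x_i\}.$$

By acyclicity, own is the unique labelling that satisfies

$$\mathrm{own}(v)=\{i\mid v=x_i\}\ \cup \bigcup_{p\text{ parent of }v}\mathrm{own}(p). \tag{1}$$

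The *region* $R_S$ consists of the nodes with owner set $S$, and $n_S=|R_S|$. The region counts determine all DAG sizes:

$$\|(x_i)_{i\in I}\|=\sum_{S\cap I\neq\emptyset} n_S. \tag{2}$$

### B. Definition of the Reduction

A *counter program*, or vector addition system with states, has finite nondeterministic control and counters over $\mathbb N$. Counters can be incremented and decremented, but not tested for zero. Reachability of a configuration is decidable [11]. So is reachability of a Presburger-definable set of configurations: such a set is effectively semilinear [12], and the program can finish by subtracting periods and a base vector.

Fix a system with DAG size and depth, and let $r$ be the maximal arity of a constructor. Our program builds a $k$-graph bottom-up, without storing its edges. Each node is a *token* whose *colour* records:

- its sort and, optionally, a name in $\{1,\dots,k\}$;
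- a non-empty *claim* $S\subseteq\{1,\dots,k\}$, which is a guess of its owners;
- its *evidence*, a subset of $\{1,\dots,k\}$ that accumulates the right-hand side of (1);
- a status, which is *new*, *ready* or *active*;
- flags numbered $2,\dots,r$;
- which of $k$ *batons* it holds. Baton $i$ will trace a longest branch of $x_i$.

There is one counter per colour, and there are further counters $h_i,\ell_i$ for $1\le i\le k$. All start at zero. *Loading* a token decrements a counter and stores the colour in one of the registers $u_1,\dots,u_r$ of the finite control. Different registers thus hold different tokens. The control also remembers which names and batons are in use.

Table I gives the program. Every `repeat` runs any number of times, and the recursion has depth at most $r$.

```
Main:
  round 0: for each constant f, optionally Create(f)
  then any number of further rounds:
    increment h_i for every name i that is still unused
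    repeat: make a new token ready
    repeat: load a ready token into u_1; Visit(1); put it back as active

Visit(j):
  for each well-sorted description f(v_1,...,v_n) with argument set
      {u_1,...,u_j}, in which u_2,...,u_j first occur in this order:
    optionally Create(f(v_1,...,v_n))
  if j < r:
    repeat: load an active token with flag j+1 clear into u_{j+1};
            set that flag; Visit(j+1); put the token back
    repeat: clear flag j+1 of an active token

Create(f(v_1,...,v_n)):
  add a token of the sort of f, with status new, clear flags, any claim S
  optionally give it an unused name i such that x_i has this sort;
    if x_i is defined, f and the names of v_1,...,v_n must match its equation
  set its evidence to {i} if it is named i, and to {} if it is unnamed
  add S to the evidence of v_1,...,v_n
  if n = 0: optionally give it batons not yet in use
  if n > 0: optionally move batons to it from v_1,...,v_n,
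            incrementing l_i for each baton i moved
```
*Table I: The counter program of a system*

A configuration at the end of a round is *accepting* if:

- the claim of every token equals its evidence;
- for every $i$, some token is named $i$ and holds baton $i$, and $h_i=\ell_i$;
- the linear constraints can be satisfied when $\mathrm{depth}(x_i)$ is read as $h_i$ and DAG sizes are given by (2), with $n_S$ the number of tokens that claim $S$.

These conditions define a Presburger set.

### C. Correctness of the Reduction

**Theorem 1.** Given an ADT and a quantifier-free formula with DAG size and depth, it is decidable whether the formula is satisfiable.

*Proof.* By Lemma 1, it suffices to show that a system is satisfiable if and only if its program can reach an accepting configuration.

"⟸" Take an accepting run. Give the tokens identities, by choosing any token of the required colour at each step. The calls of `Create` then define a term graph that satisfies the equations.

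We show that this graph is reduced. Each constant is created at most once, and each token enters $u_1$ at most once. A non-constant description can be created only while $u_1$ holds the child that enters $u_1$ last, and $u_2,\dots,u_j$ hold the other children in order of first occurrence. During the first `repeat` loop of a call `Visit(j)`, flag $j+1$ is never cleared, so this loop loads each token at most once. Hence every sequence of register contents gives rise to at most one call of `Visit`, and no description is created twice.

Since claims equal evidence, the claims satisfy (1) and are the true owner sets. They are non-empty, so we have a $k$-graph with the stated region counts.

A node created in some round has children from earlier rounds only. Since $x_i$ is created in round $h_i$, we get $\mathrm{depth}(x_i)\le h_i$. Baton $i$ reached $x_i$ along a path with $\ell_i=h_i$ edges, so equality holds. The graph is therefore a solution.

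"⟹" Take the $k$-graph of a solution, and create its nodes of depth $d$ in round $d$, with their true owners as claims. To do so for $d\ge1$, activate all nodes of depth $d-1$ in that round and run the loops of `Visit` exhaustively. Then flags above $j$ are clear whenever `Visit(j)` starts, so every sequence of distinct active tokens that fits in the registers is visited. Each node of depth $d$ can thus be created when its last child is activated. Pass baton $i$ up a longest branch of $x_i$. The resulting configuration is accepting. ∎

## V. Complexity for ADTs with One Sort

The reduction gives no elementary time bound. For one sort, and without depth, the complexity can be determined exactly.

**Theorem 2.** Fix an ADT with one sort and maximal constructor arity $r$. Satisfiability of quantifier-free formulas with DAG size is NP-complete if $r\le1$, and NEXPTIME-complete if $r\ge2$. The lower bounds hold even if $\|\cdot\|$ is applied to single terms only.

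Quantifier-free EUF+LIA is in NP, and NP ≠ NEXPTIME by the nondeterministic time hierarchy theorem. So for $r\ge2$ no polynomial-time reduction in the style of [1] exists.

Throughout this section, $f$ is a constructor of arity $r$.

### A. Growing and Shrinking Term Graphs

Fix a system, and call a $k$-graph *admissible* if it satisfies the equations. In such a graph, a defined variable $x_i$ is alone in its region. Indeed, any other node below $x_i$ is reachable from a child $x_j$ of $x_i$, and $j\notin\mathrm{own}(x_i)$.

**Lemma 2.** Let $r\ge1$, and let $R_S$ be a non-empty region of an admissible graph that contains no defined variable. Then there is an admissible graph in which $n_S$ is larger by one and all other counts are unchanged.

*Proof.* Pick $u\in R_S$. Redirect all edges into $u$ to a new node $u'$, and move the name of $u$, if any, to $u'$. Give $u'$ the description $f(u,\dots,u)$. The old descriptions are renamed injectively and no longer mention $u$, so the graph is reduced. The node $u'$ has owners $S$, and no other owner set changes. ∎

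Shrinking is harder. Removing a node can deprive the nodes below it of an owner, and can make two nodes above it equal.

**Lemma 3.** Let $r\ge2$. For every admissible graph $G$ with counts $n_S$, there is an admissible graph $G'$ with at most $r\cdot2^{O(k^2)}$ nodes, the same non-empty regions, and counts $n'_S\le n_S$.

*Proof.* We keep a bottom part of $G$ as a supply of arguments, select enough further nodes to preserve owners, and then choose new descriptions. Put

$$\Delta=2k+2^k,\qquad M=2(r\Delta+2r+2k),\qquad M_S=M\cdot 2^{(k+1)|S|}.$$

Note that $\sum_{S\subsetneq T}M_S\le M_T/2$ for every $T$.

*Step 1: the core.* Let $C$ be a maximal set of nodes that is closed under children and satisfies $|C\cap R_S|\le M_S$ for all $S$. From any $p\notin C$ we can reach a node outside $C$, possibly $p$ itself, whose children all lie in $C$. Let $T\supseteq\mathrm{own}(p)$ be the owner set of such a node. By maximality, the set

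$$\mathrm{Pool}(p)=C\cap R_T$$

has exactly $M_T$ elements. Parents of these elements have their owners within $T$. Hence at most $\tfrac32M_T$ nodes of $C$ have a child in $\mathrm{Pool}(p)$.

*Step 2: essential edges.* For each node $v$ we choose a set $E(v)$ of at most $k$ parents. If $v$ has a parent in its own region, $E(v)$ consists of one such parent. Otherwise we call $v$ a *root*. In that case, for each $i\in\mathrm{own}(v)$ with $v\ne x_i$, we put one parent owned by $i$ into $E(v)$.

Call the edges from $E(v)$ to $v$ *essential*. The essential edges that stay inside a region form a forest with the roots just defined. Every variable is a root.

*Step 3: selecting nodes.* Let $K_0$ contain $C$, the sets $E(v)$ for $v\in C$, the variables, and one representative of each non-empty region. Starting from $K_0$, process the regions $R_S$ in order of decreasing $|S|$. In each tree of $R_S$ that contains selected nodes, also select their pairwise lowest common ancestors and the root $v$. Then select $E(v)$, whose members lie in regions processed later. Let $K$ be the final selection.

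Processing a tree at most doubles the number of selected nodes in it. If $a_j$ counts the nodes of $K$ with at least $j$ owners, then $a_{k+1}=0$ and $a_j\le2(|K_0|+k\,a_{j+1})$. Therefore

$$|K|\le(2k)^k|K_0|\le r\cdot2^{O(k^2)}.$$

If the forest subtree at a node $v$ meets $K$, let $\rho(v)$ be its highest node in $K$. This node is unique because $K$ is closed under lowest common ancestors. For $p\in K$ put

$$N(p)=\{\rho(v)\mid p\in E(v)\text{ and }\rho(v)\text{ is defined}\}.$$

This is a set of at most $r$ proper descendants of $p$. For $w,p\in K$ we have:

> (∗) If $w$ is a root, then $w\in N(p)$ exactly when $p\in E(w)$. Otherwise, $w\in N(p)$ exactly when $p$ is the nearest proper forest ancestor of $w$ in $K$.

By (∗) and induction from the top, each $w\in K$ is reachable from each of its owners along edges $p\to w'$ with $w'\in N(p)$.

*Step 4: new descriptions.* The graph $G'$ has node set $K$. We distinguish three kinds of nodes.

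*Old nodes* are the members of $C$ and the defined variables. They keep their descriptions. All their children are in $K$, so the children of an old node $p$ include $N(p)$.

*Tight nodes* are the other nodes with $|N(p)|=r$. The description $g(v_1,\dots,v_r)$ of such a node becomes $g(\rho(v_1),\dots,\rho(v_r))$. Suppose this is a change, so that some $w=\rho(v_j)$ differs from $v_j$. Then $w$ is not a root, and so not a variable. Nor is it in $C$, since its forest parent is not in $K$. By (∗), no other old or tight node has $w$ as a child. Unchanged descriptions are distinct because $G$ is reduced. So all old and tight nodes have different descriptions.

*Loose nodes* are the remaining ones. If $N(p)$ is empty for a loose $p$, add one element of $\mathrm{Pool}(p)$ to it. This can happen only for variables and region representatives, since all other nodes outside $C$ were selected to connect to some node of $K$. Together with (∗), it follows that each node belongs to at most $\Delta$ sets $N(p)$.

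For a loose $p$, list $N(p)$ as $w_1,\dots,w_{r-1}$, with repetitions if necessary. The *candidates* for $p$ are

$$f(z,w_1,\dots,w_{r-1})\quad\text{and}\quad f(w_1,\dots,w_{r-1},z),\qquad z\in\mathrm{Pool}(p)\setminus N(p).$$

These are at least $2(M_T-r)$ different descriptions, where $M_T=|\mathrm{Pool}(p)|$. At most $\tfrac32M_T$ of them are used in $C$, and at most $k$ by defined variables. At most $k$ are used by tight nodes $q$, since this requires $w_1\in N(q)$. So at least

$$M_T/2-2r-2k\ \ge\ r\Delta$$

candidates are unused. Conversely, a description is a candidate for at most $r\Delta$ nodes $p$, because one of its arguments must lie in $N(p)$. By Hall's theorem, the loose nodes can be given pairwise different unused candidates.

*Step 5: verification.* The graph $G'$ is reduced and satisfies the equations. It is acyclic, because $C$ is unchanged and every other edge leads into $C$ or to a proper descendant in $G$. Every edge $p\to w$ of $G'$ satisfies $\mathrm{own}(p)\subseteq\mathrm{own}(w)$ in $G$, so no node gains an owner. All edges from $p$ to $N(p)$ are present, so no node loses one. ∎

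*Proof of Theorem 2, upper bounds.* Let $r\ge2$. Guess a system and an admissible graph $G'$ within the bound of Lemma 3. Introduce an unknown $n_S$ for each non-empty region of $G'$, and set the other counts to zero. Require $n_S=1$ if the region contains a defined variable, and $n_S\ge n'_S$ otherwise. Add the linear constraints of the system, using (2).

By Lemmas 2 and 3, the system is satisfiable if and only if this integer program is feasible for some $G'$. The program has exponential size, and integer programming is in NP [13].

For $r=1$ there is a simpler way to shrink. Suppose an unnamed node $v$ has only one parent $p$. Then $p$ lies in the same region and is not a defined variable. Give $p$ the description of $v$ and delete $v$. When this no longer applies, a graph with $n$ nodes has at least $2(n-k)$ and at most $n$ edges, so $n\le2k$. The same algorithm now runs in NP. For $r=0$, the whole graph has $k$ nodes and can be guessed. ∎

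### B. Forcing Exponentially Many Regions

NP-hardness is inherited from LIA, so let $r\ge2$ and $D=\{0,\dots,r-1\}$. We first show how a short formula can force a complete $r$-ary search tree.

A *down-set* is a set of terms closed under subterms. Fix an ADT variable $y_0$. A *set variable* $X$ will stand for the down-set $\mathrm{Sub}(y_0)\cap\mathrm{Sub}(y_X)$, where $y_X$ is a fresh ADT variable. We say that some sets *split* $A$ if each element of $A$ lies in exactly one of them.

An *$m$-cube* is a set $A$ of terms, together with down-sets $Z_{j,b}$ for $1\le j\le m$ and $b\in D$, subject to two conditions. First, for each $j$ the sets $Z_{j,b}$ split $A$. This gives each $a\in A$ an *address* in $D^m$, whose $j$th digit is the $b$ with $a\in Z_{j,b}$. Second, every word in $D^m$ occurs as an address. In formulas, $A$ is the difference of two set variables.

For a term $u$, let $\mathrm{adr}(u)$ be the set of addresses of elements of $A\cap\mathrm{Sub}(u)$. If $u\in A$, this set is a singleton, because the $Z_{j,b}$ are down-sets.

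A *search tree* over the cube consists of a term $t$ and down-sets $W_{j,b}$ that satisfy the following constraints, where $Y_j=\bigcup_bW_{j,b}$:

$$
\begin{aligned}
&A\subseteq\mathrm{Sub}(t), && A\cap W_{j,b}\subseteq Z_{j,b},\\
&\mathrm{Sub}(t)\cap Y_{j}\subseteq Y_{j-1},\qquad && |\mathrm{Sub}(t)\setminus Y_j|=1+r+\dots+r^{j-1}.
\end{aligned}\tag{3}
$$

Here $1\le j\le m$, $b\in D$ and $Y_0=\mathrm{Sub}(t)$. The *levels* are $L_j=(\mathrm{Sub}(t)\cap Y_j)\setminus Y_{j+1}$ for $0\le j<m$.

**Lemma 4.** In a search tree, $L_j$ consists of terms $u_w$, one for each $w\in D^j$, with $\mathrm{adr}(u_w)=wD^{m-j}$. Every element of $A$ whose address starts with $w$ is a subterm of $u_w$.

*Proof.* By (3), $|L_j|=r^j$. Also by (3), if $u\in\mathrm{Sub}(t)\cap Y_j$, then all words in $\mathrm{adr}(u)$ share their first $j$ digits. Since $\mathrm{adr}(t)=D^m$, we get $t\notin Y_1$ and $L_0=\{t\}$.

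Assume the claim for $j$, and let $j+1<m$. The children of $u_w$ lie in $Y_j$. None is in $L_j$, because the other members of $L_j$ have addresses outside $\mathrm{adr}(u_w)$. So all children lie in $Y_{j+1}$, and each accounts for at most one prefix of length $j+1$.

Since $\mathrm{adr}(u_w)$ is not a singleton, $u_w\notin A$. Its children must therefore account for all $r$ prefixes $wb$. So there are exactly $r$ children $u_{wb}$, and $\mathrm{adr}(u_{wb})=wbD^{m-j-1}$. These terms are not in $Y_{j+2}$. We have found $r^{j+1}$ different members of $L_{j+1}$, which is all of them. An element of $A$ below $u_w$ lies below one of the children, and its address determines which. ∎

*Proof of Theorem 2, lower bound.* We reduce from dependency quantified Boolean formulas (DQBF), which are NEXPTIME-complete [14]. An instance has universal variables $p_1,\dots,p_n$, existential variables $e$ with dependency sets $H_e\subseteq\{1,\dots,n\}$, and a set of clauses. It is true if each $e$ can be chosen as a function of $(p_j)_{j\in H_e}$ so that the clauses always hold. By adding an unused universal variable, we may assume $|H_e|<n$.

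*The formula.* For $m=1,\dots,n$, introduce $A^m$ and set variables $Z^m_{j,b}$, and impose the splitting conditions. Require $A^1\cap Z^1_{1,b}\ne\emptyset$ for each $b$.

For $m<n$, take $r^2$ search trees over $A^m$, one for each $\gamma=\gamma_1\gamma_2\in D^2$. For the tree with index $\gamma$, require

$$L_{m-1}\subseteq A^{m+1}\cap Z^{m+1}_{m,\gamma_1}\cap Z^{m+1}_{m+1,\gamma_2},\qquad L_{m-1}\cap W_{j,b}\subseteq Z^{m+1}_{j,b}\quad(j<m). \tag{4}$$

For each $e$, introduce set variables $V_{e,0},V_{e,1}$ that split $A^n$. Take a search tree over $A^n$ with the coordinates reordered so that $H_e$ comes first, and require

$$L_{|H_e|}\subseteq V_{e,0}\cup V_{e,1}. \tag{5}$$

Associate the literals $\neg p_j$, $p_j$, $\neg e$, $e$ with the sets $Z^n_{j,0}$, $\bigcup_{b\neq0}Z^n_{j,b}$, $V_{e,0}$, $V_{e,1}$, respectively. For each clause, require $A^n$ to be contained in the union of the sets of its literals. With the abbreviations of Section II, all this is a conjunction of linear constraints of polynomial size.

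*If the formula is satisfiable, the instance is true.* The set $A^1$ is a 1-cube. Suppose $A^m$ is an $m$-cube, and consider $u_w\in L_{m-1}$ in tree $\gamma$. For $j<m$, this term lies in some $W_{j,b}$, and (3) forces $b=w_j$. By (4), it is an element of $A^{m+1}$ with address $w\gamma$. So $A^{m+1}$ is an $(m+1)$-cube.

Each element of $A^n$ thus determines truth values for all variables, and these satisfy the clauses. By (5) and Lemma 4, the value of $e$ depends only on the address digits in $H_e$. The addresses in $\{0,1\}^n$ give the required functions.

*If the instance is true, the formula is satisfiable.* Write $\langle u,v\rangle=f(u,v,\dots,v)$. Take a constant $c$, and define *tags* $d_0=\langle c,c\rangle$ and $d_{i+1}=\langle d_i,d_i\rangle$. Put $B=\{c,d_0\}$.

We construct $A^m=\{a_w\mid w\in D^m\}$ so that its $r^m$ members are incomparable in the subterm order, and none is a subterm of a tag. We let $Z^m_{j,b}$ consist of the subterms of the $a_w$ with $w_j=b$. The set $A^m$ is the difference of the down-sets $\mathrm{Sub}(A^m)$ and $\mathrm{Sub}(A^m)\setminus A^m$. For $m=1$, take $a_b=\langle d_{b+1},d_0\rangle$.

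Each search tree over $A^m$ gets its own tag $d_i$. With the coordinates in the required order, put

$$u_w=\langle a_w,d_i\rangle\quad(|w|=m),\qquad u_w=f(u_{w0},\dots,u_{w(r-1)})\quad(|w|<m).$$

Let $t=u_\varepsilon$, and let $W_{j,b}$ consist of the subterms of the $u_w$ with $|w|=j$ and $w_j=b$. The members of $A^m$ below $u_w$ are exactly those whose address starts with $w$. Hence the $u_w$ are distinct, $\mathrm{Sub}(t)\setminus Y_j=\{u_w\mid |w|<j\}$, and (3) holds.

For $|w|=m-1$, let $a_{w\gamma}$ be the term $u_w$ of tree $\gamma$. These terms are distinct, since different trees use different tags. Each contains $r$ members of $A^m$, while its proper subterms contain at most one. So they form a suitable $A^{m+1}$, and (4) holds.

Let $V_{e,b}$ consist of $B$ and the subterms of those $u_w\in L_{|H_e|}$, in the tree for $e$, at which the function for $e$ has value $b$. Here non-zero digits are read as true. The remaining constraints then hold.

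It remains to realise these down-sets as set variables. Let $y_0$ combine all search trees and cube elements using $\langle\cdot,\cdot\rangle$. Each of our down-sets $X$ satisfies $B\subseteq X\subseteq\mathrm{Sub}(y_0)$. In $y_0$, the constant $c$ occurs only as a child of $d_0$, so $\theta=\langle c,d_0\rangle$ is not a subterm of $y_0$. Start with $y_X=\theta$, and replace $y_X$ by $\langle y_X,u\rangle$ for each $u\in X$ in turn. Every subterm of the result lies in $X$ or contains $\theta$. Hence $\mathrm{Sub}(y_0)\cap\mathrm{Sub}(y_X)=X$.

*Single arguments.* Given $t_1,\dots,t_l$, put $s_1=t_1$ and $s_{j+1}=\langle s_j,t_{j+1}\rangle$. Then $\|t_1,\dots,t_l\|$ equals $\|s_l\|$ minus the number of $j\ge2$ for which $s_j$ is a subterm of no $t_i$. Moreover, $u\in\mathrm{Sub}(v)$ holds if and only if $\|\langle u,v\rangle\|=\|v\|+1$. Using 0/1-valued integer variables, tuples can thus be eliminated in polynomial time. ∎

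## VI. Craig Interpolation

An *interpolant* for an unsatisfiable conjunction $\phi_A\wedge\phi_B$ is a formula over the common variables that follows from $\phi_A$ and is inconsistent with $\phi_B$. With DAG size, a local variable can describe the shape of the part that two terms share. A quantifier-free formula over the two terms cannot do so.

**Theorem 3.** Over binary trees, some unsatisfiable conjunction of quantifier-free formulas with DAG size has no quantifier-free interpolant with DAG size, even if arbitrary predicates on integers are allowed.

*Proof.* Let $\phi_A$ state that $\mathrm{Sub}(x)\cap\mathrm{Sub}(y)=\mathrm{Sub}(z)$. Let $\phi_B$ state that $\mathrm{Sub}(x)\cap\mathrm{Sub}(y)=\mathrm{Sub}(z_1,z_2)$, and that neither of $z_1,z_2$ is a subterm of the other. The intersection has one maximal element under $\phi_A$ and two under $\phi_B$, so the conjunction is unsatisfiable.

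Suppose $I(x,y)$ is an interpolant with fewer than $N$ symbols. Put $s(u)=\mathtt{node}(u,u)$ and $c_i=s^i(\mathtt{leaf})$. We define two models, with $(z_1,z_2)$ equal to

$$(c_{N+2},\,c_{N+1})\qquad\text{and}\qquad(\mathtt{node}(c_N,\mathtt{leaf}),\ \mathtt{node}(\mathtt{leaf},c_N)),$$

respectively. In both, let $p=\mathtt{node}(z_1,z_2)$, $q=\mathtt{node}(z_2,z_1)$, $x=s^N(p)$ and $y=s^N(q)$, and let selectors map `leaf` to `leaf`. Then

$$\mathrm{Sub}(x)\cap\mathrm{Sub}(y)=\{c_0,\dots,c_N,z_1,z_2\}.$$

The first model satisfies $\phi_A$ with $z=z_1$, and the second satisfies $\phi_B$.

Replace $x,y$ in $I$ by $s^N(P),s^N(Q)$, where $P,Q$ are new symbols with values $p,q$, and evaluate all selectors. There are fewer than $N$ selectors, so none is applied to $P$ or $Q$. Let $F$ be the set of all subexpressions of the resulting ADT terms.

A member of $F$ without $P,Q$ has depth below $N$, and the value of any other member contains $p$ or $q$. So in neither model does a member of $F$ have value $z_1$ or $z_2$. Hence only $P$ has value $p$ and only $Q$ has value $q$. By induction, different members of $F$ have different values. Equalities and testers therefore agree in the two models.

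The subterms of the values of a tuple from $F$ are the values of its subexpressions, together with $c_0,\dots,c_N,z_1,z_2$ if $P$ or $Q$ occurs. Only expressions without $P,Q$ can have a value $c_i$, and their values do not depend on the model. So all DAG sizes agree as well. Thus $I$ has the same truth value in both models, a contradiction. ∎

## VII. Combining DAG Size with Size Constraints

In [1], size takes over the role of depth. The same replacement is impossible in Theorem 1.

Following [1], a sort is *expanding* if, for every $n$, each sufficiently large size is attained either by no term of the sort or by at least $n$ terms. An ADT is expanding if all its sorts are. Consider `Colour` and `CList` together with three further sorts:

```
Box   { box(CList); };
PList { nilP; consP(Box, PList); };
QList { nilQ; consQ(Box, QList); };
```

This ADT is expanding. The sort `Colour` is finite. There are $3^i$ colour lists of size $2i+1$, and as many boxes of size $2i+2$. Lists of one or two boxes give at least $3^i$ terms of each of the sizes $2i+4$ and $2i+7$.

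**Theorem 4.** Over this ADT, satisfiability of quantifier-free formulas with size and DAG size is undecidable.

*Proof.* We define squaring. Take variables $x,y,z$ of sorts `PList`, `QList`, `CList`, and an integer $n\ge2$, with the constraints

$$
\begin{aligned}
&\mathtt{green},\mathtt{blue}\notin\mathrm{Sub}(x,z),\qquad |z|=2n+1,\qquad z\notin\mathrm{Sub}(x),\\
&|\mathrm{Sub}(x)\cap\mathrm{Sub}(y)|=2n+1,\qquad \|x\|=3n+2.
\end{aligned}
$$

Let $\lambda_i$ be the list of $i$ copies of `red`. The first line forces $z=\lambda_n$, and confines the colour lists in $x$ to $\lambda_0,\dots,\lambda_{n-1}$.

A common subterm of $x$ and $y$ cannot have sort `PList` or `QList`. It is therefore one of the $2n+1$ terms `red`, $\lambda_i$ and $\mathtt{box}(\lambda_i)$ with $i<n$. By the second line, all of these occur in $x$, and $x$ has exactly $n+1$ subterms of sort `PList`. So $x$ has length $n$ and contains each $\mathtt{box}(\lambda_i)$ exactly once. This gives

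$$|x|=1+\sum_{i=0}^{n-1}(2i+3)=(n+1)^2.$$

Conversely, for every $n\ge2$ the constraints are satisfied by $z=\lambda_n$ and two lists $x,y$ of these boxes.

After adding the cases $a\le2$ by a disjunction, we obtain an existential definition of $b=a^2$ on $\mathbb N$. The identity $2ab=(a+b)^2-a^2-b^2$ then defines multiplication. Solvability of Diophantine equations, which is undecidable [15], thus reduces to satisfiability. ∎

The theorem does not depend on applying $\|\cdot\|$ to tuples. The proof uses finitely many sequences of argument sorts. For each we can add a new sort with a single constructor `tup`, and use $\|\bar t\|=\|\mathtt{tup}(\bar t)\|-1$. The new sorts are expanding, since a large tuple has a large component.

## VIII. Conclusions

Linear constraints on DAG size and depth can be added to the quantifier-free theory of any ADT without losing decidability. The price is NEXPTIME-hardness already for binary trees, and tree size cannot in general be added as well. Two questions remain open. The first is whether an elementary decision procedure exists for several sorts, or in the presence of depth. The second is whether size and DAG size together are decidable for one-sorted ADTs, since the proof of Theorem 4 relies on sorts to limit what two terms can share.
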